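# Talos: Breaking the Square-Root Barrier for QoS Degradation with Nonlinear Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality of Service Degradation (QoSD) asks for the cheapest integer budgets that lengthen edges until every critical pair of vertices is far apart. The published guarantees, including that of the Hephaestus framework, grow with the number of edges on a short path, which can be linear in the number $n$ of vertices. We give a randomized $O(n^{1/2-\varepsilon})$-approximation in expected polynomial time, for integer weights and polynomially bounded thresholds. The constant $\varepsilon>0$ is very small and depends only on the degree of that polynomial bound. The algorithm handles all directed graphs, any number of pairs and arbitrary nondecreasing weight functions, and it meets every threshold exactly.

The algorithm, Talos, rounds a Sherali–Adams relaxation in three steps. Anchor cuts the paths that pass through large regions. Order arranges copies of the vertices in a list that the remaining paths seldom cross back and forth. Mark cuts all those paths with one sparse random subset of the list.

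## 1 Introduction

Let $G=(V,E)$ be a directed graph with $n$ vertices and no parallel edges. Each edge has a nondecreasing weight function $f_e:\{0,\dots,b_e\}\to\mathbb Z_{\ge0}$ that can be evaluated in polynomial time. Given pairs $(s_i,t_i)$ and integer thresholds $T_i\le T$, QoSD [2] is

$$\min\|\mathbf x\|_1\quad\text{subject to}\quad \mathrm{SP}_G(s_i,t_i;\mathbf x)\ge T_i\ \ \forall i,\qquad x_e\in\{0,\dots,b_e\}.$$

Here $\mathrm{SP}_G$ is the shortest-path distance under the weights $f_e(x_e)$. We assume that the instance is feasible and write $\mathsf{OPT}$ for its optimum.

Do et al. [1] use this problem to model attacks that slow a network without disconnecting it. They seek solutions of guaranteed quality on large graphs with nonlinear weights. Their bound, like that of Nguyen and Thai [2], has leading term $h\ln n$, where $h=\lceil T/w_{\min}\rceil$. On networks with long routes, this is no better than the elementary ratio $n$. We obtain a guarantee independent of $h$, of the number of pairs and of the shape of the $f_e$.

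**Theorem 1 (Talos Ratio).** *For every $A\ge1$ there is $\varepsilon>0$ such that the following holds. On instances with $T\le n^A$, a randomized algorithm runs in expected polynomial time and returns a feasible $\mathbf x$ with*
$$\mathbb E\|\mathbf x\|_1\le O(n^{1/2-\varepsilon})\cdot\mathsf{OPT}.$$
(Proof in Appendix B.5)

There are three obstacles.

First, fractionally hitting the short paths is a weak relaxation. Take a chain of $2N$ edges with $f_e(0)=1$, $f_e(1)=2$ and $T=3N$. The optimum is $N$. Every violating choice of weights leaves more than $N$ edges at weight 1, so the fractional hitting value is below 2.

Second, suppose that the pairs with a common source can be handled together. Selecting $\Gamma$ sources then covers only regions with about $n/\Gamma$ vertices, while direct rounding covers paths with about $\Gamma$ edges. These two methods balance at $\sqrt n$.

Third, the algorithms that beat $\sqrt n$ for directed multicut [10, 11] work with reachability, which is transitive. Two shortest paths that cross need not combine into a shortest path.

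Our contributions are as follows:

- We round a constant-level relaxation for one source, losing an arbitrarily small power of $n$. This reduces QoSD to cutting paths that lie in thin regions.
- We construct an ordering of vertex copies that works for all directed graphs and all length scales.
- We show that one sparse random subset of this ordering cuts the thin paths of many pairs at once. This step takes the ratio below $\sqrt n$.

## 2 Related Work

**Network Interdiction.** QoSD generalizes length-bounded multicut [3]. For one pair with unit lengths and unit costs, Baier et al. [4] give an $O(n^{2/3})$-approximation. Lee [5] rules out constant ratios under the Unique Games Conjecture.

Increase-only metric repair is another special case. On general graphs, its known ratios depend on the number of edges in a broken cycle or on the number of distinct deficits [6]. Recent work treats bounded treewidth [7] and complete graphs [8]. We know of no published $n^{1-\Omega(1)}$ ratio for QoSD.

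Directed multicut is the case in which only connectivity matters. Its ratio was improved from $O(\sqrt n)$ [9] to $\tilde O(n^{11/23})$ [10] and then to $n^{1/3+o(1)}$ [11]. Its hardness of approximation [12] carries over to QoSD. For the related hopset problem, exact distances have a barrier at $\sqrt n$ [13].

**Possible Solving Methods.** We use the Sherali–Adams hierarchy [14], hitting sets of sources as in [15], and the ball growing of Awerbuch and Peleg [16]. Our ordering adapts directed ball carving [17, 18] and the overlapping path covers of Haeupler, Jiang and Saranurak [19]. The one nonstandard result that we use without proof is the following.

**Fact (Bernstein, Nanongkai and Wulff-Nilsen [18]).** *Given a digraph with nonnegative integer lengths $\ell_e$ and a positive integer $D$, one can sample an edge set $S$ in polynomial time with two properties. Any two vertices in one strong component of the graph minus $S$ are at distance at most $D$ in the original graph. Also, $\Pr[e\in S]=O(\ell_e\log^2n/D+n^{-10})$.*

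## 3 Talos

**Parameters.** Logarithms are base 2, and paths are simple. Fix an integer $\lambda$ that is sufficiently large in terms of $A$. Put $B=2^\lambda$, $\varepsilon_0=1/(10^4\lambda)$, $\delta=\varepsilon_0/20$, and

$$\Gamma=n^{1/2-\varepsilon_0},\quad W=n/\Gamma^2,\quad K=n^\delta,\quad H=n^{1/50},\quad M=\lfloor\log_B\sqrt H\rfloor .$$

We assume that $n$ is large in terms of these constants, since smaller instances can be solved by enumeration. We suppress the rounding of parameters to integers.

**Arc Deletion.** Let $\gamma_e(j)=\min\{x:f_e(x)\ge j\}$, possibly $\infty$. Binary search computes this value. Replace $e$ by parallel *arcs* $a=(e,j)$ for $f_e(0)\le j<T$. Arc $a$ has length $w_a=j$ and cost $c_a=\gamma_e(j+1)-\gamma_e(j)$, taken to be $\infty$ if $\gamma_e(j+1)=\infty$.

After deleting some arcs, give $e$ the budget $\gamma_e(j)$ for its least surviving index $j$, or $\gamma_e(T)$ if none survives. The total budget is at most the cost of the deleted arcs. So it suffices to delete arcs until no $s_i$–$t_i$ path is shorter than $T_i$.

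**Relaxation.** Fix a bound $Z$. For every vertex set $S$ of at most a constant size, specified in B.1, the linear program contains a distribution on functions $d:S\times S\to\{0,\dots,T\}$. Each function satisfies the following conditions whenever the vertices involved lie in $S$:

- $d(u,u)=0$ and the triangle inequality;
- $d(s_i,t_i)\ge T_i$;
- $\gamma_e(d(u,v))\le Z$ for each edge $e=(u,v)$.

The distributions agree on intersections. The objective is to minimize $\sum_{e=(u,v)}\mathbb E\,\gamma_e(d(u,v))$. The program has polynomial size. If $Z\ge\mathsf{OPT}$, the distances of an optimal solution, truncated at $T$, give value at most $\mathsf{OPT}$.

Assume $\mathsf{OPT}\ge1$, and take the least power of two $Z\ge1$ for which the value is at most $Z$. Then $Z\le2\,\mathsf{OPT}$.

For an arc $a=(e,j)$ from $u$ to $v$, set $q_a=\Pr[d(u,v)>j]+n^{-2}$ if $\gamma_e(j+1)\le Z$. Otherwise set $q_a=0$. We only delete arcs with $q_a>0$. Summing over these arcs gives

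$$\mathcal L:=\sum c_aq_a\le2Z\le4\,\mathsf{OPT}.$$

For every path $Q$ from $u$ to $v$, induction using three vertices at a time gives

$$\Pr[d(u,v)>w(Q)]\le q(Q).\tag{1}$$

Talos begins by deleting every arc with $q_a\ge1/\Gamma$, at cost at most $\Gamma\mathcal L$.

**Phases.** At the start of a phase, let $\operatorname{dist}$ be the distance in the current graph. Put

$$\Delta=\max_i\big(T_i-\operatorname{dist}(s_i,t_i)\big)\ge1,\qquad \ell=\Delta/(2K^5).$$

An $s_i$–$t_i$ path is *urgent* if its length is at most $T_i-\Delta+\ell$. Each subpath of an urgent path is within $\ell$ of being shortest. The phase cuts all urgent paths. All definitions below refer to the graph at the start of the phase.

For $\operatorname{dist}(u,v)<\infty$, define

$$\xi(u,v)=\min\{\Delta,\,(d(u,v)-\operatorname{dist}(u,v))_+\},\qquad \varphi(u,v)=\mathbb E\,\xi(u,v).$$

Set both to zero for other pairs. For a path $Q$ from $y$ to $z$, with $y$ reachable from $v$, its *reduced length* is

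$$w^v(Q)=w(Q)+\operatorname{dist}(v,y)-\operatorname{dist}(v,z)\ge0 .$$

This quantity is additive over arcs. The triangle inequality gives

$$d(y,z)\le w(Q)\ \Longrightarrow\ \xi(v,z)-\xi(v,y)\le w^v(Q),\tag{2}$$

$$\varphi(u,z)\le\varphi(u,v)+\varphi(v,z)+\operatorname{dist}(u,v)+\operatorname{dist}(v,z)-\operatorname{dist}(u,z).\tag{3}$$

### 3.1 Anchor: Cutting Paths in Large Regions

**Theorem 2 (Single-Source Rounding).** *For any vertex $v$, one can sample in polynomial time an arc set of expected cost at most $K^4\mathcal L$ with the following property. It meets every path $P$, from a vertex $y$ reachable from $v$ to a vertex $z$, for which $w^v(P)\le2\ell$ and $\varphi(v,z)-\varphi(v,y)\ge\Delta/4$.* (Proof in Appendix B.1)

For $\operatorname{dist}(s,u)<\infty$, let the *cone* $C(s,u)$ consist of the vertices $v$ with

$$\operatorname{dist}(s,v)+\operatorname{dist}(v,u)\le\operatorname{dist}(s,u)+\ell,\qquad \varphi(s,v)\le\Delta/10,\qquad\varphi(v,u)\le\Delta/10 .$$

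Anchor greedily selects $O(\Gamma\log n)$ vertices that hit every cone of size at least $n/\Gamma$. It applies Theorem 2 to each selected vertex.

To describe what remains, put $r_0=2H\Delta/\Gamma$ and $\eta=300HW/\Delta$. Then

$$\eta r_0=600H^2W/\Gamma\le n^{-0.4}.\tag{4}$$

A *window* is an interval $(jr_0,(j+1)r_0)$ with integer $j\ge0$. Given vertices $s,u,o,y$, with $y$ reachable from $o$, let $Y$ be the set of $z\in C(s,u)$ for which $\varphi(o,z)$ lies in the same window as $\varphi(o,y)$. The tuple is a *thin instance* if $y\in Y$ and $|Y|\le300HW$.

The *level* of $z$ in this instance is its distance from $y$ under the arc lengths $\Gamma q_a+\eta w^o_a$. A *thin path* starts at $y$, stays in $Y$, has $w^o\le r_0/4$, and ends at level at least $H$. By (4), an arc of a thin path raises the level by at most

$$\Gamma q_a+n^{-0.4}\le2.\tag{5}$$

There are at most $n^4$ thin instances. An instance is *live* if one of its thin paths survives, which a shortest-path computation decides.

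**Theorem 3 (Reduction to Thin Paths).** *Every urgent path that survives Anchor contains a thin path.* (Proof in Appendix B.2)

### 3.2 Order: A Common List for All Pairs

We next build a list in which each vertex may occur several times. Each occurrence is a *copy*. A *lift* of a path chooses one copy for each of its vertices. A *cut* divides the list into a prefix and a suffix.

**Theorem 4 (Ordering).** *There is $\Phi=n^{O(A/\lambda^2)}$ with the following property. Given weights $\mu(v)\ge1/n$ with $\mu(V)\le3$, a randomized polynomial-time algorithm deletes arcs of expected cost at most $\Gamma\mathcal L$ and outputs a list. The multiset of copies is determined by $\mu$ and has total weight at most $3\Phi$.*

*For each thin instance, with probability $1-o(1)$, every surviving thin path has a lift and a relation "$Q'$ is exceptional in $Q$" on its nested subpaths, such that:*

*(a) Take disjoint subpaths of a subpath $Q$, each gaining more than $2H^{1/4}$ levels. For any cut, all but $\lambda^9$ of them lie on one side of the cut or are exceptional in $Q$.*

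*(b) In any chain $Q_0\supseteq\dots\supseteq Q_M$, at most $M/10$ indices $j$ have $Q_{j+1}$ exceptional in $Q_j$.* (Proof in Appendix B.3)

### 3.3 Mark: Sparse Random Cutting

Number the positions of the list from 1. A *standard interval of size $i$* is a set $\{k2^i+1,\dots,(k+2)2^i\}$ with $k\ge0$ and $0\le i\le\lceil2\log n\rceil$. For each step $j=0,\dots,M-1$ and each standard interval meeting the list, independently place a *$j$-mark* on the interval with probability $B^{-1/4}$.

A position is *active* if it lies in $\lceil M/2\rceil$ marked intervals whose steps strictly increase and whose sizes strictly decrease. Dynamic programming finds the active positions. Mark deletes every arc with $\Gamma q_a\ge2^{-M}$ whose tail has an active copy.

**Theorem 5 (Marking).** *Each position is active with probability at most $B^{-M/10}$. Suppose that a thin instance satisfies (a) and (b), and that its set $Y$ has at most $6\Phi|Y|$ copies. Then, with probability $1-o(1)$, Mark cuts all its surviving thin paths.* (Proof in Appendix B.4)

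## 4 Consequences

**Corollary 6.** *For every $A$ there is $\varepsilon>0$ such that expected ratio $O(n^{1/2-\varepsilon})$ is achievable in expected polynomial time for:*

1. *undirected QoSD with integer weights and $T\le n^A$;*
2. *length-bounded multicut with arbitrary integer costs, and integer lengths and bounds at most $n^A$;*
3. *increase-only metric repair on general graphs with positive integer weights at most $n^A$;*
4. *QoSD with real weights and a common threshold $T$, if distance $(1-n^{-A})T$ is accepted and the rounded weights below are computable in polynomial time. The cost is compared with the optimum for $T$.*

*Proof.* For 1, use two opposite edges and give the original edge the larger of their budgets. This loses a factor of two. For 2, let $f_e$ jump to the largest threshold when the deletion cost is paid. For 3, make each edge a pair whose threshold is its weight. By [6, Theorem 3.2], the feasible deletion sets are exactly the sets that support an increase-only repair. For 4, round weights up to multiples of $T/n^{A+1}$ and rescale. Optimal solutions remain feasible, and rounding adds at most $T/n^A$ to a path. ∎

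Parts 1 and 4 cover the linear, quadratic and logarithmic weight functions studied in [1].

## 5 Conclusion

For integer weights and polynomially bounded thresholds, QoSD can be approximated polynomially better than $\sqrt n$. This holds on every directed graph, for every number of pairs and every choice of nondecreasing weight functions. Large regions are handled from a few sources, while thin regions share one sparse random set of cuts.

## 6 Discussion

**Limitations.** We did not optimize $\varepsilon$, and it is extremely small. The running time is a polynomial of very large degree, so the result concerns approximability and we report no experiments. We prove no exact-threshold guarantee for exponentially large thresholds. The best exponent remains open.

**Broader Impact.** The algorithm also bounds the cost of the cheapest attack from below, through the value of its relaxation. Such bounds are relevant to certifying network resilience.

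---

## A Details of Talos

1. Solve the relaxation and delete the arcs with $q_a\ge1/\Gamma$.
2. While some threshold is violated, run a phase:
   - Run Anchor.
   - While the family $\mathcal I$ of live thin instances is nonempty, run Order and then Mark, with fresh randomness and weights
   $$\mu(v)=\frac1n+\frac1{|\mathcal I|}\sum_{\iota\in\mathcal I}\frac{\mathbf 1[v\in Y_\iota]}{|Y_\iota|}+\frac1{\mathcal L}\sum_{a:\ \mathrm{tail}(a)=v}c_aq_a .$$
3. Convert the deleted arcs into budgets.

Since $M=(1+o(1))\log n/(100\lambda)$, our choice of $\lambda$ and $\varepsilon_0$ ensures

$$\Phi,\ W\le e^{M/60},\qquad 7200\,\Phi W\le e^{M/20}.\tag{6}$$

In particular, the list has at most $3\Phi n\le n^2$ positions.

## B Theorems and Proofs

### B.1 Single-Source Rounding

Write $w'$ for reduced length from the given source. A *task* is a tuple $(X,\psi,\sigma,\tau,L,m)$. Here $X$ is a vertex set, and $\psi(z)$ is an integer random variable for each $z\in X$. Every arc $a=(u,z)$ inside $X$ must satisfy

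$$\Pr[\psi(z)-\psi(u)>w'_a]\le q_a,\qquad \psi(z)-\psi(u)\le\sigma,\qquad\Pr[\psi(z)>\psi(u)]\le m.\tag{7}$$

Put $p=\mathbb E\psi$. A *target* is a path in $X$ of reduced length at most $L$ along which $p$ gains at least $\tau$. We maintain

$$L\le\sigma/K^5,\qquad Lm\le\tau/K^2.\tag{8}$$

In the root task, $X$ is the set reachable from the source $v$. Its other entries are $\psi=\xi(v,\cdot)$, $\sigma=\Delta$, $\tau=\Delta/4$, $L=2\ell$ and $m=1$. Conditions (7) follow from (1) and (2).

Let $t_0=\lceil(A+2)/\delta\rceil+1$ and $\nu=\lceil t_0/\delta\rceil$. We process a task as follows.

**Deletion.** Delete the arcs inside $X$ with $q_a\ge\tau/(K^2\sigma)$. By (7),

$$\mathbb E(\psi(z)-\psi(u))_+\le mw'_a+\sigma q_a .$$

If $\tau/(K^2\sigma)\le n^{-2}$, all surviving arcs in $X$ have $q_a=0$. A path of reduced length at most $L$ then gains at most $mL<\tau$, so no target survives and we stop. Otherwise, each arc of a surviving target satisfies

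$$\mathbb E(\psi(z)-\psi(u))_+\le2\tau/K^2.\tag{9}$$

**Regions.** Use the pseudometric $\rho(u,z)=\mathbb E|\psi(u)-\psi(z)|$ on $X$, and let $R_i=100^i\tau$. Every $u$ has an index $i\in\{1,\dots,\nu\}$ for which its $R_{i+1}$-ball has at most $n^{1/\nu}$ times as many vertices as its $R_i$-ball.

Among the vertices with index $i$, choose a maximal set of *centers* at pairwise distance greater than $2R_i$. The *region* of such a center is its $10R_i$-ball.

A vertex lies in at most $n^{1/\nu}$ regions of index $i$. Indeed, the $R_i$-balls of their centers are disjoint and lie in the $R_{i+1}$-ball of any one of those centers. Apply the growth bound to the center with the smallest $R_i$-ball. Thus each vertex lies in at most $\nu n^{1/\nu}$ regions overall.

**Splitting.** Fix a center $o$ with radius parameter $R$. Let $\alpha=\lfloor\sigma/K\rfloor$ and $D_z=\psi(z)-\psi(o)$. Write $D_z$ as the sum of two *small parts*,

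$$\min\{\alpha,(D_z)_+\},\qquad-\min\{\alpha,(-D_z)_+\},$$

and two *large parts*,

$$(D_z-\alpha)_+,\qquad-(-D_z-\alpha)_+ .$$

Each part is integer-valued, nondecreasing and 1-Lipschitz in $\psi(z)$. It therefore inherits (7) and (9).

We claim that every surviving target has a subpath, inside some region, on which the mean of one part gains at least $\tau/4$.

Start the target at a vertex $u$ minimizing $p$ on it. Its gain remains at least $\tau$. Choose a center $o$ with $\rho(u,o)\le2R$, and put $g(z)=\mathbb E(D_z)_+$. Then $g(u)\le2R$, and along the path

$$\rho(z,o)=2g(z)-(p(z)-p(o))\le2g(z)+2R.$$

Suppose that $g$ reaches $3R$, and stop when it first does. By (9), $g\le4R$ up to this point. The subpath lies in the region, and $g$ gains at least $R\ge\tau$. If $g$ never reaches $3R$, the whole path lies in the region, and $\mathbb ED_z$ gains at least $\tau$. Either case proves the claim.

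**Children for small parts.** If $\alpha=0$, these parts vanish and we create no child. Otherwise, use the region and the part, with parameters

$$(\sigma',\tau',L',m')=\big(\sigma/K,\ \tau/(8K),\ L/K,\ m\big).$$

By (9), a path gaining $\tau/4$ contains $K$ arc-disjoint subpaths that each gain at least $\tau/(8K)$. The one of least reduced length is a target of the child.

**Children for large parts.** Partition the real line into intervals of length $\tau/(16K)$. Choose one residue class of these intervals modulo $K$, uniformly at random. Retain the vertices of the region at which the mean of the part lies in a chosen interval. Use this set and this part, with parameters

$$(\sigma',\tau',L',m')=\big(\sigma,\ \tau/(32K),\ L,\ 10RK/\sigma\big).$$

At any vertex of the region, the part is nonzero with probability at most $10R/(\alpha+1)\le m'$. An increase along an arc requires a nonzero value at its head for the positive part, or at its tail for the negative part. This verifies (7).

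A path gaining $\tau/4$ crosses a whole chosen interval. By (9), it contains a subpath inside that interval gaining at least

$$\tau/(16K)-4\tau/K^2\ge\tau/(32K).$$

This subpath is a target of the child.

**Depth and invariants.** A small child divides $\sigma$ by $K$ and multiplies $\sigma/\tau$ by 8. A large child multiplies $\sigma/\tau$ by $32K$. Hence every branch stops within depth $t_0$.

The ratio $L/\sigma$ never changes. For a large child, $L'm'/\tau'\le320\cdot100^\nu/K^3$. A small child multiplies $Lm/\tau$ by 8. Since the depth is constant, (8) holds throughout for large $n$.

Each generation adds one center to the vertices on which $\psi$ depends. Distributions on $t_0+4$ vertices therefore define all the quantities used. There are polynomially many tasks, and by induction all root targets are cut.

**Cost.** Give a task weight $\sigma/\tau$ at each of its vertices. Each vertex of a region enters a large child with probability $1/K$. Thus the expected total weight at a vertex grows by a factor of at most $80\nu n^{1/\nu}$ per generation.

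A task deletes $a$ only if it contains the tail of $a$ and $1\le K^2q_a\sigma/\tau$. Therefore

$$\Pr[a\text{ is deleted}]\le4K^2(t_0+1)(80\nu n^{1/\nu})^{t_0}q_a\le K^4q_a.\qquad∎$$

### B.2 Reduction to Thin Paths

Let $P$ be an urgent $s$–$t$ path that survives Anchor. Then $\varphi(s,t)\ge\Delta-\ell$.

Let $P[s,u]$ be the longest prefix on which $\varphi(z,z')\le\Delta/10$ whenever $z$ precedes $z'$. This prefix is proper and lies in $C(s,u)$. For the next vertex $u^+$, some $o$ in the prefix has $\varphi(o,u^+)>\Delta/10$. By (1) and (2),

$$\varphi(o,u)\ge\Delta/10-\ell-\Delta/\Gamma\ge\Delta/20 .$$

**The cone is small.** Suppose that Anchor selected $v\in C(s,u)$. Then

$$\operatorname{dist}(s,v)+\operatorname{dist}(v,u)+w(P[u,t])\le\operatorname{dist}(s,t)+2\ell .$$

This gives $w^v(P[u,t])\le2\ell$. Together with (3), it also gives

$$\varphi(v,t)-\varphi(v,u)\ge0.8\Delta-3\ell\ge\Delta/4.$$

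Theorem 2 would then have cut $P$. Hence $|C(s,u)|<n/\Gamma$.

**Choosing a window.** Put $p=\varphi(o,\cdot)$. Along $P[o,u]$, the function $p$ crosses the first $J=\lfloor\Gamma/(40H)\rfloor$ windows. An arc raises it by at most $w^o_a+\Delta/\Gamma\le w_a^o+r_0/16$.

For each window, take the first vertex at or above its top, and the last earlier vertex at or below its bottom. Discard the window if the first or last arc between these vertices has $w_a^o>r_0/16$. Such an arc discards at most $36w_a^o/r_0$ windows. Since $w^o(P[o,u])\le\ell$, at most $36\ell/r_0\le J/2$ windows are discarded.

For each remaining window, the vertices strictly between the two chosen ones form a subpath inside that window. It gains at least $3r_0/4$, and these subpaths are disjoint. By averaging, one of them, say $P'$ from $y$ to $y'$, satisfies

$$|Y|\le6n/(\Gamma J)\le300HW,\qquad w^o(P')\le6\ell/J\le r_0/4 .$$

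Thus $(s,u,o,y)$ is a thin instance. Also, $q(P')\le|Y|/\Gamma\le\eta\Delta/\Gamma$.

**The level gain.** Let $Q$ be any $y$–$y'$ path in the graph. Applying (2) to both $P'$ and $Q$ gives

$$\xi(o,y')-\xi(o,y)\le w^o(P')+w^o(Q)\,\mathbf 1[d(y,y')>w(P')]+\Delta\,\mathbf 1[d(y,y')>w(Q)].$$

Taking expectations and using (1), we get

$$3r_0/4\le r_0/4+(\eta\Delta/\Gamma)\,w^o(Q)+\Delta\,q(Q).$$

Hence $\Gamma q(Q)+\eta w^o(Q)\ge\Gamma r_0/(2\Delta)=H$. So $y'$ has level at least $H$, and $P'$ is thin. ∎

### B.3 Ordering

Put $g=\lambda^2$, $C=\lambda^4$, $\zeta=\lambda^{-2}$ and $\kappa=4\lambda^6$.

**Clusters.** Give each arc the auxiliary length $D_a=\Gamma q_a+\eta w_a$. For each ordered vertex pair, keep a parallel arc minimizing $D_a$. Apply the Fact with diameter $H^{1/4}$, after scaling to integers.

Call a vertex pair *severed* if its arc is in the sampled set. The remaining strong components are the *clusters*. Fix a topological order of them.

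Delete every arc of a severed pair that satisfies $\Gamma q_a\ge\max\{\eta w_a,n^{-0.4}\}$. Such an arc is deleted with probability

$$O(\Gamma q_a\log^2n/H^{1/4}+n^{-10})\le\Gamma q_a .$$

This proves the cost bound.

Fix a thin instance. By (4), an arc with $w_a\le r_0$ that fails the deletion condition has $D_a\le2n^{-0.4}$. The probability that some severed pair within $Y$ has such an arc is $O(|Y|^2n^{-0.4}\log^2n)=o(1)$. Assume that this does not happen. Then every surviving arc in $Y$ of length at most $r_0$ goes weakly forward in the cluster order.

Levels within a cluster differ by at most $2H^{1/4}$. To see this, take paths $Q,Q'$ in opposite directions between two of its vertices, each of auxiliary length at most $H^{1/4}$. Then use $w^o(Q)\le w(Q)+w(Q')$.

**The tree.** We build an ordered tree. A node has a vertex set $X$, a scale $r=2^ir_0$ and a bound $\beta$. Balls are taken with respect to $\operatorname{dist}$ and are measured by $\mu$. There are two kinds of nodes:

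- An *ordinary* node has $\beta=\mu(X)/2$.
- In a *rest* node, every vertex has an in-ball or an out-ball of radius $r/2$ whose measure in $X$ is at most $\beta$.

The root is ordinary, with set $V$ and the least scale that is at least $\kappa nT$. Empty nodes are discarded, and nodes of scale $r_0$ are leaves. We expand other nodes by one of two operations.

*Operation 1.* Suppose that the node is ordinary and some $v\in X$ has both of its $r/2$-balls of measure greater than $\beta$ in $X$.

Choose out-balls $O^-\subseteq O^+$ around $v$ in $X$, with radii in $[r/2,r]$ differing by $r/\kappa$, such that $\mu(O^+\setminus O^-)\le\zeta\mu(X)$. They exist by averaging. Choose in-balls $I^-\subseteq I^+$ in the same way. The children are ordinary and are, in order,

$$X\setminus O^-,\qquad O^+\cap I^+,\qquad O^+\setminus I^- .$$

The first and last keep scale $r$ and have measure at most $\beta$. The middle child is a *core*. It has scale $r/2$, and its pairwise distances are at most $2r$.

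*Operation 2.* Otherwise, every vertex has an $r/2$-ball of measure at most $\beta$ in $X$. Start with $X'=X$.

Suppose that some $v\in X'$ has, in one direction and within $X'$, an $r/2$-ball of measure at most $\beta$ and an $r/4$-ball of measure at least $\beta/2^C$. Since $(1+\zeta)^{\kappa/4}\ge2^C$, there are two radii in $[r/4,r/2]$, differing by $r/\kappa$, whose ball measures have ratio at most $1+\zeta$. Make the larger ball an ordinary child of scale $r$, and remove the smaller ball from $X'$. Repeat while possible.

The final $X'$ is a valid rest node of scale $r/2$ and bound $\beta/2^C$. Order the children as follows: in-balls in order of creation, then the rest node, then out-balls in reverse order of creation.

**Size.** In either operation, the children have total measure at most $(1+2\zeta)\mu(X)$. The bound $\beta$ never increases, and each child halves $r$ or at least halves $\beta$. Nonempty nodes have $1/(2n)\le\beta\le3/2$, and $r_0\ge1/n$. Consequently:

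- the depth is $O(A\log n)$;
- the leaves have total measure at most $3\Phi$, where $\Phi=n^{O(A/\lambda^2)}$;
- a branch contains at most $\log(3n)/C$ rest nodes.

The tree has polynomial size. List its leaves from left to right, and list the vertices of each leaf in cluster order.

**The lift.** A path in $X$ of length at most $r/\kappa$ splits into consecutive runs that lie in the children, in their order. For an out-ball, assign to the larger ball everything from the first visit to the smaller ball onward. For an in-ball, assign everything up to the last visit. In Operation 1, apply the first rule and then apply the second to the resulting suffix. In Operation 2, apply the rules in order of creation.

Now fix a surviving thin path. Let $\operatorname{len}(z)$ be its length up to $z$. An *$r$-segment* is a maximal run on which $\lfloor\kappa\operatorname{len}(z)/r\rfloor$ is constant. Segments at different scales are nested.

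Descend the tree. At a node of scale $r$, split the run of each $r$-segment among the children as above. This defines the lift.

Each $r$-segment passes in left-to-right order through the topmost nodes of scale $r/2$. For $r=r_0$, the same holds if we regard the clusters within each leaf as nodes of scale $r_0/2$. This is because arcs within an $r_0$-segment have length at most $r_0$.

Finally, $w^o\le r_0/4$ implies that, for $z$ preceding $z'$,

$$\operatorname{len}(z')-\operatorname{len}(z)\le\operatorname{dist}(z,z')+r_0/4.$$

Thus the path's vertices in a core of scale $r$ span length at most $5r$. They meet at most $5\kappa+2$ of the $r$-segments.

**Exceptional subpaths.** Let $Q$ have length $\Lambda$. Declare $Q'\subseteq Q$ exceptional if $w(Q')\le\Lambda/2$ and one of the following holds:

- (E1) $\Lambda\ge r_0$ and $w(Q')\le5\cdot2^{-g}\Lambda$.
- (E2) All copies of $Q'$ lie below one rest node with scale in $[2^{-g-1}\Lambda,\kappa\Lambda]$.

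*Proof of (a).* Fix a cut. Let $N_r$ be the topmost node of scale $r$ with copies on both sides of it, if one exists. At stage $r$, label a vertex of $Q$ *inside* if its copy lies below $N_r$. Otherwise label it *left* or *right*, according to its side. On each $r$-segment, the stage-$r/2$ labels occur in the order left, inside, right.

Let $r_1\ge r_0$ be the least scale that is at least $\kappa\Lambda$. The path $Q$ meets at most two $r_1$-segments. So its labels at stage $r_1/2$ change at most five times.

Passing from stage $r$ to stage $r/2$ adds at most three changes for each $r$-segment meeting $N_r$. If $N_r$ is a core, this is at most $3(5\kappa+2)$ changes.

Starting at $r=r_1/2$, continue until $N_r$ is absent, is a cluster, is a rest node, or is a core with $r\le2^{-g}\Lambda$. There are at most $g+\log\kappa+2$ passes. The final number of changes is therefore $O(\lambda^8)$.

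A subpath containing no change lies on one side of the cut or below the final $N_r$. It cannot lie in a cluster, since it gains more than $2H^{1/4}$ levels. In the other two cases it satisfies (E2) or (E1). At most one of the disjoint subpaths is longer than $\Lambda/2$. This proves (a) for large $\lambda$.

*Proof of (b).* A step satisfying (E1) starts from a length in $[r_0,nT]$ and divides it by at least $2^{g-3}$. There are $O(A\log n/\lambda^2)$ such steps.

The rest node in any (E2) step is an ancestor of a fixed copy on $Q_M$. Exceptional steps halve the length, so each ancestor accounts for at most $g+\log\kappa+2$ steps. There are therefore $O(\log n/\lambda^2)$ such steps.

Since $M=\Theta(\log n/\lambda)$, the total is at most $M/10$ for large $\lambda$. ∎

### B.4 Marking

**Activation probability.** Put $m=\lceil M/2\rceil$. A position lies in at most two standard intervals of each size. Choosing the $m$ steps and the $m$ sizes gives

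$$\Pr[\text{active}]\le2^M\binom{\lceil2\log n\rceil+1}{m}(2B^{-1/4})^m\le\big(O(\lambda)B^{-1/4}\big)^m\le B^{-M/10}.$$

**States.** Fix an instance as in the theorem. A *state at step $j$* is a pair $(I,J)$. Here $I$ is an interval of positions, and $J$ is an open interval of levels of length $H/B^j$.

Let $N(I,J)$ count the copies in $I$ of vertices of $Y$ whose level lies in $J$. The *width* of the state is $N(I,J)/|J|$. The root consists of the whole list and $J=(0,H)$. By (6), its width is at most

$$1800\Phi W\le e^{M/20}/4 .$$

A lifted subpath *crosses* $(I,J)$ if its copies lie in $I$, its levels lie in $J$, and it starts and ends within 2 of the bottom and top of $J$, respectively. By (5), every surviving thin path has a subpath crossing the root. Also by (5), a crossed state has width at least $1/4$, since $|J|\ge\sqrt H$.

Consider a state at step $j<M$ with width at least $1/4$, and write $N=N(I,J)$. Divide $J$ into $B$ equal open *blocks*. Divide $I$ by at most $2\sqrt B$ cuts into *cells*, each having at most $2|I|/\sqrt B$ positions and at most $2N/\sqrt B$ counted copies.

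The children of the state are the pairs $(I',J')$, where $J'$ is a block and $I'$ is a cell or $I$ itself. There are at most $B^2$ children. This tree of states depends on neither the marks nor the path.

A block $J'$ is *lean* if $N(I,J')\le1.1N/B$. At least $B/11$ blocks are lean. A lean block is *solid* if some cell $I'$ has $N(I',J')>0.6N/B$. This cell is unique, and we call it the block's *home*. A cell is home to at most $4\sqrt B$ blocks.

**Few states are unlucky.** To a cell with more than $2^{i-1}$ and at most $2^i$ positions, assign the standard interval of size $i$ whose first half contains the cell's first position. This interval contains the cell, and it is assigned to at most two cells. Call the cell *marked* if the interval has a $j$-mark.

A state is *unlucky* if it has at least $B/20$ solid blocks, but fewer than $B^{2/3}$ of them have marked homes.

Suppose there are at least $B/20$ solid blocks. The number with marked homes is a sum of independent variables in $[0,8\sqrt B]$, with mean at least $B^{3/4}/20$. By the Chernoff bound, the state is unlucky with probability $\exp(-\Omega(B^{1/4}))$.

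Different steps use independent marks. So the probability that some branch has more than $M/10$ unlucky states is at most

$$B^{2M}\,2^M\exp(-\Omega(B^{1/4}M))=o(1).$$

Assume that no branch does. This event does not refer to any particular path.

**Descent.** Fix any surviving thin path. Suppose that its subpath $Q$ crosses the current state.

For each block $(\alpha,\alpha')$, take the first vertex of $Q$ with level at least $\alpha'-2$, and the last earlier vertex with level at most $\alpha+2$. By (5), the subpath between them crosses the block. Call it the block's *piece*.

The pieces are disjoint, and each gains at least $\sqrt H-4>2H^{1/4}$ levels. By (a), all but $2\lambda^9\sqrt B<B^{2/3}$ pieces are exceptional or lie in a single cell. Move to a child, and replace $Q$ by its piece, using the first applicable rule:

1. If a lean block $J'$ has an exceptional piece, move to $(I,J')$.
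2. If a lean block $J'$ has its piece in a cell $I'$ with $N(I',J')\le0.6N/B$, move to $(I',J')$.
3. Otherwise, all but fewer than $B^{2/3}$ lean blocks are solid and have their pieces in their homes. In particular, at least $B/20$ blocks are solid. Move to one of these blocks and its home, choosing a marked home if possible.

In Rule 3, a marked home is available unless the state is unlucky.

Rule 2 multiplies the width by at most $0.6$, and the other rules multiply it by at most $1.1$. If Rule 2 is used $t$ times, then

$$1\le e^{M/20}\,(0.6)^t\,(1.1)^{M-t},$$

so $t\le0.24M$. By (b), Rule 1 is used at most $M/10$ times. At most $M/10$ states on the branch are unlucky. Hence at least $M/2$ steps enter marked cells.

Cells shrink by a factor of at least $\sqrt B/2$, so the sizes of their assigned standard intervals strictly decrease. Every copy on the final piece is therefore active.

**An arc is deleted.** The final state has width at most $e^{M/20}(1.1)^M/4\le2^M/4$. Its piece thus has at most $2^M|J|/4$ vertices, and it gains at least $|J|/2$ levels. Some arc raises the level by at least $2^{1-M}$. By (5),

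$$\Gamma q_a\ge2^{1-M}-n^{-0.4}\ge2^{-M}.$$

The tail of this arc has an active copy, so Mark deletes it. ∎

### B.5 Talos Ratio

Consider one round of Order and Mark. The weights in Appendix A satisfy $\mu(V)\le3$, so the list has total weight at most $3\Phi$.

By the second term of $\mu$ and Markov's inequality, at least half of the live instances have at most $6\Phi|Y|$ copies. Theorems 4 and 5 eliminate each of these instances with probability $1-o(1)$. There are at most $n^4$ instances, so a phase takes $O(\log n)$ rounds in expectation.

Let $k(a)$ be the number of copies of the tail of $a$. The third term of $\mu$ gives $\sum_ac_aq_ak(a)\le3\Phi\mathcal L$. Mark only deletes arcs with $1\le2^M\Gamma q_a$. By (6), its expected cost is at most

$$2^M\Gamma\cdot B^{-M/10}\cdot3\Phi\mathcal L\le\Gamma\mathcal L .$$

Order also costs at most $\Gamma\mathcal L$ in expectation. Including Anchor, a phase has expected cost $O(K^4\Gamma\log n)\,\mathcal L$.

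When no thin instance is live, Theorem 3 shows that no urgent path remains. Each phase therefore multiplies $\Delta$ by less than $1-1/(2K^5)$. Since $\Delta$ is an integer and is initially at most $n^A$, there are $O(K^5\log n)$ phases. At termination, every threshold is met.

The expected running time is polynomial, and

$$\mathbb E\|\mathbf x\|_1=O(K^9\Gamma\log^2n)\,\mathsf{OPT}=O\big(n^{1/2-\varepsilon_0/2}\big)\,\mathsf{OPT}.$$

Theorem 1 follows with $\varepsilon=\varepsilon_0/2$. ∎
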